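# Projection-Free Spectral Embedding: Global Convergence from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies methods that minimize the spectral clustering objective $\operatorname{tr}(V^TLV)$ over orthonormal $n\times p$ matrices by rotating a few rows of $V$ at a time. We prove a global convergence rate for the block procedure of Collins et al., run with uniformly random blocks, a Gaussian start and prescribed step sizes. It holds with probability $1-O(\delta)$ for every $0\preceq L\preceq I$, and needs no eigengap, incoherence or added noise. With $M$ threads and blocks of $k$ rows, the error is at most $p\varepsilon$ after $\tilde O(n^2/(Mk^2\varepsilon))$ rounds plus a warm-up of $\tilde O(n^2p^3/(k\delta^2))$ rounds. For fixed $p\ge2$, uniform sampling cannot avoid the factor $n^2/(Mk^2)$. We then pass this barrier with two sequential procedures that sample rows by weight. One uses random signs and needs $\tilde O(np^5/(\delta^2\varepsilon))$ two-row rotations, which is nearly linear in $n$. The other is monotone and, for $p\le n/2$, needs $\tilde O(np/\varepsilon+n^{3/2}p^4/\delta^3)$. The results cover multiple views and quadratic priors, but not general convex regularizers.

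## 1 Introduction

Spectral clustering of a large image collection begins with an embedding, given by the $p$ lowest eigenvectors of an $n\times n$ graph Laplacian. When $n$ is in the millions, the rows of the embedding are spread over many processors. Multiplying by a sparse Laplacian is then a local operation, whereas restoring orthonormality involves every row.

Collins, Liu, Xu, Mukherjee and Singh [4] proposed a way to remove this global step. Each thread changes a small block of rows while preserving the block's Gram matrix, so the whole matrix stays orthonormal. They ran the method on up to $10^8$ examples, and noted that nothing guarantees it finds the optimum. Their $O(1/\sqrt T)$ rate concerns a different, projected method, and assumes that the iterates stay in a small ball on which projection is nonexpansive.

A global analysis faces three obstacles. First, every invariant subspace is stationary, and on general problems gradient descent can take exponential time to pass strict saddles [5]. Second, a random start has overlap only about $n^{-1/2}$ with the solution, and the sampling noise can be much larger than that. Finally, the noise depends nonlinearly on the iterate, so the method is not a product of independent random matrices.

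Our **goal** is a theory of row rotations that provides: **a)** a global rate with no assumption on the eigenvalue gaps or the eigenvectors; **b)** a linear speedup in the number of threads; **c)** a sampling rule whose total work on sparse graphs is nearly linear in $n$. The main **contribution** is Theorem 2. It says that, from a Gaussian start, unbiased row rotations of limited total size obey the basic inequality of convex gradient descent, up to a logarithm. From it we obtain a) and b) for the procedure of [4] with a prescribed step size schedule (Section 3), and a) and c) for a weighted variant (Section 4).

**Related Work.** Coordinate and block methods under orthogonality constraints have been developed in [7,8,9,14,19,20], with guarantees of stationarity or local convergence. The closest result is by Han, Poirion and Takeda [9]. For random blocks of $k$ rows they bound the squared gradient by $O(n^2/(k^2T))$, and they prove a linear rate once the iterates enter a Polyak–Łojasiewicz neighborhood. Theorem 1 has the same leading factor $n^2/k^2$, but bounds the gap to the global minimum.

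For one eigenvector, Li, Lu and Wang [12] prove local rates for coordinate descent, and almost sure global convergence without a rate. The saddle avoidance theorem of [3] is also asymptotic. Global rates are known when coordinate descent is the inner solver of a shift-and-invert iteration [16]. They are also known for Oja's method [2] and its gossip version [13], whose updates are linear before normalization. The asynchronous method of [17] starts inside a basin and renormalizes the whole matrix at each step. We know of no earlier global rate for the row rotation method.

Our proof borrows several ideas. Allen-Zhu and Li [2] track the matrix $V(U^TV)^{-1}$, where $U$ is the solution, against a family of test vectors. Hardt and Roth [10] use the fact that power iterates have small entries. Zhang and Balzano [21] use $\det(U^TV)$ as a potential. The new step is to show that small entries and small nonlinear noise sustain each other along the whole trajectory.

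## 2 Spectral Clustering Model and Row Rotations

Let $L\ne0$ be positive semidefinite with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and let $1\le p<n$. We consider

$$\min_{V\in\mathbb R^{n\times p}}\ f(V):=\operatorname{tr}(V^TLV)\quad\text{s.t.}\quad V^TV=I. \tag{1}$$

Fix an orthonormal $U$ with $LU=U\Lambda^*$, where $\Lambda^*=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Put

$$\Delta(V)=f(V)-f(U),\qquad \operatorname{dist}^2(V)=p-\|U^TV\|_F^2,\qquad \mu=\lambda_{p+1}-\lambda_p .$$

We write $V_i$ for a row and $V_K$ for the rows in a set $K$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. A subscript $t$ denotes the value at step $t$, and $\mathbb E_t$ is expectation given the history $\mathcal F_t$.

**Views and Group Priors.** In the multi-view model of [4], $L$ is a sum of Laplacians. The within-group variance of the rows is a positive semidefinite quadratic form, so it can be added to $L$. Its square root, which is the regularizer used in [4], is outside our results. Some restriction is to be expected: when $p$ is part of the input, exact minimization is NP-hard already with a linear regularizer [15].

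**Rotations.** Let $Y=LV$, $\Lambda=V^TLV$, $R=Y-V\Lambda$, and

$$A=VY^T-YV^T=VR^T-RV^T .$$

Then $AV=-R$ and $\sum_{i<j}A_{ij}^2=\|R\|_F^2$. The entry $A_{ij}=\langle V_i,Y_j\rangle-\langle Y_i,V_j\rangle$ depends only on rows $i,j$ and their neighbors.

For skew $\Omega$, let $Q$ be $\exp(\Omega)$ or the Cayley transform $(I-\Omega/2)^{-1}(I+\Omega/2)$. Write $D=Q-I$ and $\Xi=D-\Omega$. These matrices are normal. An eigenvalue of $\Omega$ of modulus $\phi$ gives eigenvalues of $D$ and $\Xi$ of modulus at most $\phi$ and $\phi^2/2$. Also,

$$f(QV)-f(V)=-\langle A,\Omega\rangle+2\langle Y,\Xi V\rangle+\operatorname{tr}\big((DV)^TL\,DV\big). \tag{2}$$

The step of [4] has this form. It writes $V_K=ZC$, where $Z$ has orthonormal columns, and moves $Z$ on a small Stiefel manifold. The gradient in $Z$ is $2Y_KC^T$. Both the Cayley curve [18] and the canonical geodesic [6] are therefore generated by $2ZCY_K^T-2Y_KC^TZ^T=2A_{KK}$.

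We use two standard facts. For versions of the first, see [1,17].

**Lemma 1.** *If $W=U^TV$ is invertible, then $\operatorname{tr}(U^TAVW^{-1})=\Delta$. Always $\Delta\ge\mu\operatorname{dist}^2$. If $\mu>0$ and $\Delta\le\mu/2$, then $\|R\|_F^2\ge\mu\Delta/2$.*

*Proof.* The identity follows from $U^TAV=-U^TR=W\Lambda-\Lambda^*W$. The squared lengths of the projections of the eigenvectors onto the span of $V$ lie in $[0,1]$ and sum to $p$. Those with index above $p$ sum to $\operatorname{dist}^2$, which gives the second claim.

If $\Delta\le\mu/2$, then $\|W^{-1}\|^2\le2$. Since $V^TR=0$ and $\|(I-VV^T)U\|_F=\operatorname{dist}$, the identity gives $\Delta^2\le2\operatorname{dist}^2\|R\|_F^2\le2\Delta\|R\|_F^2/\mu$. ∎

**Lemma 2.** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable, and let $v>0$ and $\ell\ge1$.*

***i)*** *If $\sum\xi_t^2\le v^2$ almost surely, then all partial sums of $\xi_t-\mathbb E_t\xi_t$ are at most $3v\ell$ in absolute value, except with probability $2e^{-\ell}$.*

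***ii)*** *If $|\xi_t|\le v$, then all partial sums of $\xi_t-\mathbb E_t\xi_t-\mathbb E_t\xi_t^2/v$ are at most $v\ell$, except with probability $e^{-\ell}$. For $\xi_t\ge0$ this gives $\sum\xi_t\le2\sum\mathbb E_t\xi_t+v\ell$.*

*Proof.* For i), put $x_t=\pm\xi_t/(2v)$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process $\exp\sum(x_t-\mathbb E_tx_t-x_t^2)$ is a supermartingale. For ii), put $x_t=\xi_t/v$. Since $e^x\le1+x+x^2$ for $|x|\le1$, so is $\exp\sum(x_t-\mathbb E_tx_t-\mathbb E_tx_t^2)$. Apply the maximal inequality. ∎

**Conventions.** Every procedure starts at $V_0=G(G^TG)^{-1/2}$, where $G$ is a standard Gaussian $n\times p$ matrix included in $\mathcal F_0$. Arithmetic is exact. Fix $\delta\in(0,1/4)$ and a horizon $S=2^m-1$ with $m\ge1$, and set

$$\ell=C_0\log(nS/\delta),\qquad \beta=\frac{10^{-8}\delta^2}{p^2\ell^3}. \tag{3}$$

Each procedure has a deterministic number $T\le(nS\ell/\delta)^{O(1)}$ of steps. We can therefore fix the absolute constant $C_0$ so that $\ell$ exceeds $2\log(5nT/\delta)$, $m$ and $\log(1+n^2S)$. Our error bounds have the form $O(p\ell/S)$, so error $p\varepsilon$ corresponds to $S=O(\varepsilon^{-1}\log(n/(\varepsilon\delta)))$. The notation $\tilde O$ hides powers of $\ell$.

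## 3 Projection-Free Block Procedure

Let $k\ge2$ and $Mk\le n$. In each round we draw $M$ disjoint $k$-sets of rows uniformly at random. The thread that holds $K$ multiplies $V_K$ by the exponential or the Cayley transform of $\eta A_{KK}$. All threads read $V$ as it was at the start of the round. Two given rows share a block with probability

$$q=\frac{Mk(k-1)}{n(n-1)}.$$

The rounds form epochs $r=0,\dots,m-1$. Epoch $r$ has $\lceil2^r/(q\eta_r)\rceil$ rounds and step size

$$\eta_r=\min\{1/4,\ 2^r/\kappa\},\qquad \kappa=12Mkp\ell m/\beta .$$

Thus the step size doubles until it reaches a constant.

### 3.1 Convergence from a Random Start

**Theorem 1.** *Suppose $0\preceq L\preceq I$. The block procedure uses*

$$T=O\Big(\frac{n^2}{Mk^2}\,S+\frac{n^2p^3\ell^6}{k\delta^2}\Big)$$

*rounds and never increases $f$. With probability at least $1-2\delta$:*

***i)*** *$\Delta(V_T)\le3p\ell/S$.*

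***ii)*** *If $\mu>0$ and $S\ge C\ell\log(2p)/\mu$, where $C$ is an absolute constant, then $\operatorname{dist}^2(V_T)\le e^{-\mu S/8}$.*

The procedure does not need to know $\mu$. Theorem 1 follows from a statement about general row rotations, which we prove in Section 5.

**Theorem 2.** *Let $L\succeq0$ be nonzero, let $\ell\ge2\log(5nT/\delta)$, and let $\beta$ be as in (3). From the Gaussian start, let $V_{t+1}=(I+D_t)V_t$ with $I+D_t$ orthogonal. Suppose $D_t=\Omega_t+\Xi_t$, where both terms are bounded and supported on $K_t\times K_t$, and $(K_t,\Omega_t,\Xi_t)$ is $\mathcal F_{t+1}$-measurable. Suppose that*

$$\mathbb E_t\Omega_t=\gamma_tA_t-c_tI$$

*for deterministic $0\le\gamma_t\le1/(2\|L\|)$ and $c_t\ge0$ with $\sum c_t\le\beta$. Put $\omega_t=|K_t|^{1/2}\max\{\|D_t\|,\|\Omega_t\|\}$. Let $\sigma\le T$ be a stopping time such that almost surely, for every row $i$ and every $z\in\mathbb R^n$,*

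$$\sum_{t<\sigma,\ i\in K_t}\omega_t^2\le\beta,\qquad \sum_{t<\sigma}|K_t|^{1/2}\|\Xi_t\|\,\|z_{K_t}\|\le\beta\|z\|. \tag{4}$$

*Then with probability at least $1-\delta$, for all $t_0\le t_1\le\sigma$,*

$$\sum_{t_0\le t<t_1}\gamma_t\Delta_t\ \le\ 2\ell\operatorname{dist}^2(V_{t_0})+1\ \le\ 3p\ell . \tag{5}$$

We call the first sum in (4) the *load* of row $i$. The permitted load depends on $n$ only through a logarithm, although the initial overlap with $U$ is of order $n^{-1/2}$.

**Lemma 3.** *In the setting of Theorem 2, suppose that $\Delta_{t+1}\le\Delta_t-g_t$, where $g_t\ge0$ and $\mathbb E_tg_t=\gamma_t\|R_t\|_F^2$. Suppose also that $\sum_{t<T}\gamma_t\ge S$, and that (5) holds for all $t_0\le t_1\le T$ with probability at least $1-\delta$. Then conclusions i) and ii) of Theorem 1 hold with probability at least $1-2\delta$.*

*Proof.* Conclusion i) follows from (5) and monotonicity.

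For ii), cut time into intervals on which $\sum\gamma_t$ lies in $[8\ell/\mu,9\ell/\mu]$. This is possible because $\gamma_t\le1/\mu$. After the first interval, (5) gives $\Delta\le p\mu/2$. By (5) and Lemma 1, each later interval replaces $\Delta$ by at most $\Delta/4+\mu/8$. Hence $\Delta\le\mu/2$ at a deterministic time $t^*$, reached after $O(\log2p)$ intervals. For large $C$ we have $\sum_{t\ge t^*}\gamma_t\ge S/2$.

On the event $\{\Delta_{t^*}\le\mu/2\}$, Lemma 1 gives $\mathbb E_t\Delta_{t+1}\le(1-\gamma_t\mu/2)\Delta_t$ for all $t\ge t^*$. By Markov's inequality, outside a further event of probability $\delta$,

$$\operatorname{dist}^2(V_T)\le\Delta_T/\mu\le\delta^{-1}e^{-\mu S/4}\le e^{-\mu S/8}.\qquad∎$$

*Proof of Theorem 1.* The number of rounds is at most $(4S+m(\kappa+1))/q$, which is the stated bound.

Let $K_t$ be the union of the $M$ blocks, and let $\Omega_t$ be block diagonal with blocks $\eta A_{KK}$. Then $\mathbb E_t\Omega_t=\gamma_tA_t$ with $\gamma_t=q\eta$, and $\langle A_t,\Omega_t\rangle=\|\Omega_t\|_F^2/\eta$. Each of the last two terms of (2) is at most $\|\Omega_t\|_F^2$. Since $\eta\le1/4$, the objective falls by at least

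$$g_t=\|\Omega_t\|_F^2/(2\eta),\qquad\text{and}\qquad\mathbb E_tg_t=\gamma_t\|R_t\|_F^2 .$$

Let $\sigma$ be the start of the first epoch $r$ that begins with $\Delta>6p\ell/2^r$, and let $\sigma=T$ if there is none. Summing the decreases within each epoch gives

$$\sum_{t<\sigma}\omega_t^2\le Mk\sum_r2\eta_r\,\frac{6p\ell}{2^r}\le\beta .$$

Since $|K_t|^{1/2}\|\Xi_t\|\le\omega_t^2$, both parts of (4) hold.

Now assume (5). Epoch $0$ does not trigger $\sigma$, because $\Delta_0\le p$. If epoch $r\ge1$ did, monotonicity would give $(2^r-1)\Delta_\sigma\le3p\ell$, a contradiction. So $\sigma=T$, and Lemma 3 applies. ∎

### 3.2 Sampling and Threads

No choice of rotations within the blocks can remove the factor $1/q$.

**Proposition 1.** *Let $2\le p<n$. There is a graph Laplacian with $\|L\|=\mu=1$ on which any method that applies orthogonal maps to fresh uniform blocks, drawn as above, satisfies*

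$$\mathbb E\Delta_T\ge(p-1)(1-p/n-pqT).$$

*Proof.* Take $p-1$ isolated vertices, and a complete graph with edge weights $1/(n-p+1)$ on the others. Then $L$ is a projection with a $p$-dimensional kernel. Hence $\Delta\ge\sum_i(1-\|V_i\|^2)$, summed over the isolated vertices. Initially $\mathbb E\|V_i\|^2=p/n$. In one round, $\|V_i\|^2$ gains at most the total squared norm of the other rows in its block, whose conditional mean is at most $pq$. ∎

The leading term of Theorem 1 improves linearly in $M$, but the warm-up does not. On sparse graphs the warm-up can be parallelized as well.

**Proposition 2.** *Suppose every row of $L$ has at most $d-1$ nonzero off-diagonal entries. With probability at least $1-\delta$, the $T$ steps of the procedure with $M=1$ can be executed on $M'$ threads, with exactly the same output, in*

$$O\big(T/M'+Tk^2d/n+\log(n/\delta)\big)$$

*rounds.*

*Proof.* Draw the blocks in advance. Say that two steps conflict if their blocks intersect or are joined by an edge. Steps that do not conflict commute. A fresh block conflicts with a given one with probability at most $\phi=k^2d/n$.

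The expected number of increasing chains of $h$ steps with consecutive conflicts is at most $\binom Th\phi^{h-1}\le n(eT\phi/h)^h$. This is at most $\delta$ once $h\ge2eT\phi+\log_2(n/\delta)$. If there is no such chain, executing the dependency graph level by level takes at most $T/M'+h$ rounds. ∎

## 4 Weighted Two-Row Procedures

By Proposition 1, uniform pairs need order $n^2$ rotations for fixed $p\ge2$. We now let the sampling probabilities depend on the iterate.

Divide time into ticks of length $\gamma$. In each tick, at most one pair is selected, and $K=\{i,j\}$ has probability $\gamma\rho_{ij}$. The selected pair is rotated by $\exp(\theta J)$, where $J=e_ie_j^T-e_je_i^T$. Epoch $r=0,\dots,m-1$ lasts for time $s=2^r$.

Let $\bar\rho=\frac12\sum_{i,j}\rho_{ij}$, with the diagonal included. Our rates are bounded by $(nS\ell/\delta)^{O(1)}$. We take $1/\gamma\ge2n$ to be an integer of that order such that $\gamma\bar\rho\le1$ always. Idle ticks serve only the analysis, and are skipped by drawing a geometric waiting time. By Lemma 2 ii), except with probability $e^{-\ell}$,

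$$\#\text{rotations}\ \le\ 2\sum_t\gamma\bar\rho_t+\ell. \tag{6}$$

Both procedures keep a stale copy $\hat\Lambda$ of the $p\times p$ matrix $\Lambda$, refreshed at the start of each epoch. Define

$$u_i=\|V_i\|^2+\|Y_i\|^2,\qquad r_i=\|Y_i-V_i\hat\Lambda\|^2 .$$

Since $\hat\Lambda$ is symmetric, replacing $Y$ by $Y-V\hat\Lambda$ does not change $A$. Therefore

$$A_{ij}^2\le u_iu_j,\qquad A_{ij}^2\le2\big(\|V_i\|^2r_j+\|V_j\|^2r_i\big),\qquad \sum_ir_i=\|R\|_F^2+\|\Lambda-\hat\Lambda\|_F^2. \tag{7}$$

The rates below are sums of products of row weights. We store $Y$ and $V\hat\Lambda$ and keep the weights in binary sum trees. A rotation then costs $O(d(p+\log n))$ operations, with $d$ as in Proposition 2, and a refresh costs $O(np^2)$. Draws with $i=j$ are discarded, and (6) counts them too.

### 4.1 A Nearly Linear Procedure

A rotation mixes two rows, and it also multiplies each by $\cos\theta$. The second effect creates a bias that depends on the iterate. We make its mean the same for all rows, so that to first order it does not move the span of $V$.

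In an epoch of length $s$, set

$$c=\frac{\beta}{32\,\ell\,n s^2},\qquad \rho_{ij}=\frac1n+\frac2c\big(\|V_i\|^2r_j+\|V_j\|^2r_i\big).$$

Define $\alpha\in(0,\pi/2)$ by $1-\cos\alpha=c/\rho_{ij}$. By (7), $A_{ij}^2\le c\rho_{ij}$, and hence $\sin^2\alpha\ge c/\rho_{ij}\ge A_{ij}^2/\rho_{ij}^2$. We can therefore choose $\theta=\pm\alpha$ with a biased coin so that

$$\mathbb E\sin\theta=A_{ij}/\rho_{ij}.$$

In epochs longer than $n$, we also refresh $\hat\Lambda$ after every $n$ units of time.

**Theorem 3.** *Suppose $0\preceq L\preceq I$. With probability at least $1-3\delta$, this procedure performs $O(nS\,p^5\ell^6/\delta^2)$ rotations and ends with $\Delta(V_T)\le8p\ell/S$. It refreshes $\hat\Lambda$ at most $m+S/n$ times.*

*Proof.* **Loads.** Let $I_K$ be the coordinate projection onto $K$. We have $D=\sin\theta\,J-(c/\rho_{ij})I_K$, so

$$\mathbb E_tD_t=\gamma A_t-\gamma c(n-1)I .$$

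Take $\Omega_t=D_t$ and $\Xi_t=0$. The scalars $c_t=\gamma c(n-1)$ sum to at most $\beta$.

Next, $\omega_t^2=4c/\rho_{ij}\le\beta/(8\ell)$. The conditional means of the load increments of one row sum to at most $\sum_r4cns\le\beta/(4\ell)$. By Lemma 2 ii), all loads stay below $5\beta/8$, except with probability $ne^{-\ell}$. Let $\sigma$ be the first time that a load exceeds $3\beta/4$, or $T$ if none does. Then (4) holds almost surely, and $\sigma=T$ outside the exceptional event. Theorem 2 now gives (5) for the whole run.

**Approximate descent.** Write $\Lambda_{t+1}-\Lambda_t=P_t+F_t$, where

$$P=\sin\theta\,\big(Y^TJV+(Y^TJV)^T\big),\qquad F=-\frac c{\rho_{ij}}\big(Y_K^TV_K+V_K^TY_K\big)+(DV)^TL\,DV .$$

Here $u_i\le2$, $\sum u_i\le2p$ and $D^TD=(2c/\rho_{ij})I_K$. It follows that

$$\|F\|_*\le\frac{3c(u_i+u_j)}{\rho_{ij}}\le12cn,\qquad \mathbb E_t\|F\|_*\le6\gamma cnp .$$

By Lemma 2 ii), the sum of $\|F_t\|_*$ over an epoch is at most $12cn(ps+\ell)\le1/(2s)$.

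We have $\operatorname{tr}P=-2A_{ij}\sin\theta$, $\ \sin^2\theta\le2c/\rho_{ij}$ and $\|Y^TJV\|_F^2\le u_iu_j$. Hence $|\operatorname{tr}P|\le3c$, and

$$\mathbb E_tP=-2\gamma R^TR,\qquad \mathbb E_t(\operatorname{tr}P)^2\le8\gamma c\|R\|_F^2,\qquad \mathbb E_t\|P\|_F^2\le16\gamma cp^2. \tag{8}$$

Apply Lemma 2 ii) to $\operatorname{tr}P_t$ with $v=8c$, from every starting tick of the epoch. The partial sums of $\operatorname{tr}P_t+\gamma\|R_t\|_F^2$ are then at most $8c\ell\le1/(2s)$. So for $t_0\le t_1$ in one epoch, endpoints included,

$$\Delta_{t_1}+\sum_{t_0\le t<t_1}\gamma\|R_t\|_F^2\le\Delta_{t_0}+1/s. \tag{9}$$

By (5), some tick of the epoch has $\Delta\le3p\ell/s$. By (9), the epoch ends with $\Delta\le4p\ell/s$. This proves the error bound. It also shows that every epoch starts with $\Delta\le8p\ell/s$, and so has $\sum\gamma\|R_t\|_F^2\le9p\ell/s$.

**Counting.** Let $Z_t$ be the sum of the centered increments $P_u-\mathbb E_uP_u$ since the last refresh. By (8), $\mathbb E\|Z_t\|_F^2\le16cp^2n$. On the events above,

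$$\|\Lambda_t-\hat\Lambda\|_F\le19p\ell/s+\|Z_t\|_F .$$

Since $\bar\rho\le n+(2p/c)\sum r_i$, the last part of (7) gives, over one epoch,

$$\sum_t\gamma\bar\rho_t\le ns+O\Big(\frac{p^3\ell^2}{cs}\Big)+\frac{4p}c\sum_t\gamma\|Z_t\|_F^2 .$$

The middle term is $O(nsp^5\ell^6/\delta^2)$. The last term has mean at most $64p^3ns$, so its total over all epochs is at most $64p^3nS/\delta$, except with probability $\delta$. Now use (6).

The applications of Lemma 2 in this proof fail with total probability at most $(n+m+T+1)e^{-\ell}\le\delta$. ∎

For fixed $p\ge2$ and small fixed error, the dependence on $n$ is optimal up to logarithms. With high probability, every row of $V_0$ has squared norm $O(p\log n/n)$. In the example of Proposition 1, $\Omega(n/\log n)$ rows must therefore be touched before the isolated vertices can hold constant mass.

### 4.2 A Monotone Procedure

At the price of a longer warm-up, we can drop the random signs and reduce the leading term to $O(npS)$. Each row keeps a *credit* $h_i$, reset to $1/(nS)$ at the start of every epoch. Set

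$$\kappa=4\sqrt n\,\ell^2/\beta,\qquad a_i=8u_i+\kappa(r_i+h_i),\qquad \pi_i=1+L_{ii},$$

$$\rho_{ij}=a_i\pi_j+a_j\pi_i,\qquad \theta=A_{ij}/\rho_{ij}.$$

After the rotation, add $g=\theta^2\rho_{ij}$ to both $h_i$ and $h_j$. A row that has made progress is thus visited more often, with smaller angles.

**Theorem 4.** *Suppose $L\succeq0$, $\operatorname{tr}L\le n$ and $p\le n/2$. This procedure never increases $f$. With probability at least $1-4\delta$, it performs*

$$O\big(npS+n^{3/2}p^4\ell^8/\delta^3\big)$$

*rotations and satisfies conclusions i) and ii) of Theorem 1.*

On graphs of bounded degree, the leading term costs as much as $S$ passes of subspace iteration, up to a logarithm. The bound depends on the average eigenvalue rather than the largest, as for randomized coordinate descent on linear systems [11].

*Proof.* **Descent.** Take $\Omega=\theta J$ and write $\rho=\rho_{ij}$. Then $\mathbb E_t\Omega_t=\gamma A_t$ and $\mathbb E_tg_t=\gamma\|R_t\|_F^2$. Write $\Lambda_{t+1}-\Lambda_t=P+F$ with $P=Y^T\Omega V+(Y^T\Omega V)^T$, so that $\operatorname{tr}P=-2g$. We claim that $\|F\|_*\le g$.

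We have $\rho\ge8(\pi_iu_j+\pi_ju_i)\ge8(u_i+u_j)$. By (7), $\pi_i\theta^2$ and $\pi_j\theta^2$ are then at most $1/64$. The terms of $F$ that contain $\Xi$ contribute at most $\theta^2\|Y_K\|_F\|V_K\|_F\le g/16$. For the remaining term, use $L_{KK}\preceq2\operatorname{diag}(L_{ii},L_{jj})$ and $\|(DV)_i\|^2\le2\theta^2u_j+\theta^4u_i/2$. These give

$$\operatorname{tr}\big((DV)^TL\,DV\big)\le4\theta^2(\pi_iu_j+\pi_ju_i)+\theta^4(\pi_iu_i+\pi_ju_j)\le\frac g2+\frac g{512}.$$

This proves the claim, and $\Delta_{t+1}\le\Delta_t-g_t$ follows.

**Loads.** By (7), $A_{ij}^2\le2(u_i+u_j)(r_i+r_j)\le\rho^2/\kappa$. Also $\theta^2=g/\rho\le g/(\kappa h_i)$. Together,

$$\theta^2\le\kappa^{-1}\min\{1,g/h_i\}\le2\kappa^{-1}\log(1+g/h_i).$$

The logarithms telescope within an epoch, and $\sum g_t\le f(V_0)\le n$. So the rotations that involve row $i$ satisfy

$$\sum\theta^2\le2m\log(1+n^2S)/\kappa\le\beta/(2\sqrt n).$$

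Since $\|\Xi\|\le\theta^2/2$ and $\|z\|_1\le\sqrt n\|z\|$, both parts of (4) hold with $\sigma=T$. Theorem 2 and Lemma 3 give i) and ii).

**Counting.** Condition on the start of epoch $r$, and let $\bar\Delta$ be the value of $\Delta$ there. Within the epoch, $\sum g_t\le\bar\Delta$. Hence $\mathcal I=\sum\gamma\|R_t\|_F^2=\sum\mathbb E_tg_t$ satisfies $\mathbb E\mathcal I\le\bar\Delta$ and

$$\mathbb E\mathcal I^2\le2\,\mathbb E\sum_t(\mathbb E_tg_t)\,\mathbb E_t\sum_{u\ge t}g_u\le2\bar\Delta^2 .$$

We have $\mathbb E_tP=-2\gamma R^TR$ and $\|P\|_F^2\le4\theta^2\|Y_K\|_F^2\le g$. Thus $\Lambda_t-\hat\Lambda$ is the sum of a martingale with second moment at most $\bar\Delta$ and a matrix of Frobenius norm at most $2\mathcal I+\bar\Delta$. It follows that $\mathbb E\|\Lambda_t-\hat\Lambda\|_F^2=O(\bar\Delta+\bar\Delta^2)$.

By interlacing, the eigenvalues of $\Lambda_t$ exceed $\lambda_1,\dots,\lambda_p$ by nonnegative amounts that sum to $\Delta_t$. Also $\lambda_p\le n/(n-p+1)\le2$. Therefore

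$$\sum_iu_i=p+\|R_t\|_F^2+\|\Lambda_t\|_F^2\le9p+\|R_t\|_F^2+2\bar\Delta^2 .$$

Using $\bar\rho\le2n\sum a_i$ and $\sum h_i\le1/S+2\bar\Delta$, we obtain $\bar\rho_t\le144np+O(n\kappa)\,\nu_t$, where

$$\nu_t=\|R_t\|_F^2+\|\Lambda_t-\hat\Lambda\|_F^2+\bar\Delta+\bar\Delta^2+1/S .$$

The conditional mean of $\sum\gamma\nu_t$ over the epoch is $O(1+2^r(\bar\Delta+\bar\Delta^2))$. For $r\ge1$, this is $O(p^2\ell^2)$ on the event $\{\bar\Delta\le6p\ell/2^r\}$. That event is determined at the start of the epoch and is implied by (5). For $r=0$ the unconditional mean is $O(p^2)$, because $\mathbb E(v^TLv)^2\le3$ for a uniform unit vector $v$.

Apply Markov's inequality to the sum over epochs, with the indicators of these events inserted for $r\ge1$. On (5), and outside an event of probability $\delta$, we get $\sum_t\gamma\nu_t=O(p^2\ell^3/\delta)$. The count follows from (6). ∎

## 5 Proof of Theorem 2

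We follow the span of $V_t$ through the basis $X_t=V_t(U^TV_t)^{-1}$, which satisfies $U^TX_t=I$. Its norm can be of order $\sqrt n$. We show that its entries stay small, and these are all that a row rotation sees.

**Test Vectors.** Let $\Pi=I-UU^T$ and $N=I-(L-\lambda_pI)/\|L\|$. On the range of $\Pi$ we have $0\preceq N\preceq I$. Define

$$\mathcal W_t=\{N^j\Pi e_i:\ 0\le j\le T-t,\ 1\le i\le n\}.$$

These deterministic vectors are orthogonal to $U$ and have norm at most one. For $w\in\mathcal W_0$, put $w_i^*=\max_{0\le j\le T}|(N^jw)_i|$. Telescoping the squares and using $x^j(1-x)\le1/(j+1)$ on $[0,1]$ gives

$$\|w^*\|^2\le1+2\sum_{j<T}\|N^jw-N^{j+1}w\|\le3+2\log T\le\ell. \tag{10}$$

**The Start.** Let $\Gamma=(U^TG)^{-1}$, so that $X_0=G\Gamma$. Take an independent standard Gaussian $y\in\mathbb R^p$. Given $y$, the ratio $\|y\|/\|\Gamma y\|$ is distributed as the distance from one row of $U^TG$ to the span of the others. This is the law of the absolute value of a standard normal variable. Hence $\Pr(\|\Gamma y\|\ge x)\le0.8\sqrt p/x$.

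Given $\Gamma$, the Paley–Zygmund inequality shows that $\|\Gamma y\|^2\ge\|\Gamma\|_F^2/2$ with probability at least $1/12$. Together these give $\Pr(\|\Gamma\|_F\ge x)\le14\sqrt p/x$.

For $1\le a\le p$, set

$$b_a=1+\sqrt{2\ell}\,\|\Gamma e_a\|,\qquad B=41\sqrt{p\ell}/\delta,\qquad \zeta=\beta pB^2\le10^{-4}/\ell^2 .$$

For $w\perp U$, the vector $G^Tw$ is independent of $\Gamma$. The bound on $\|\Gamma\|_F$ at $x=28\sqrt p/\delta$ and a Gaussian union bound show that the $\mathcal F_0$-measurable event

$$\mathcal E=\Big\{\sum_ab_a^2\le B^2,\ \text{ and }\ |w^TX_0e_a|\le b_a\ \text{ for all }w\in\mathcal W_0\text{ and all }a\Big\}$$

has probability at least $1-3\delta/4$.

Call a time $t$ *regular* if $U^TV_t$ is invertible and $|w^TX_te_a|\le2b_a$ for all $w\in\mathcal W_t$ and all $a$. Since $X_t=U+\Pi X_t$, a regular time has

$$|(X_t)_{ia}|\le3b_a\quad\text{for all }i,a. \tag{11}$$

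On $\mathcal E$, let $\tau$ be the smaller of $\sigma$ and the first irregular time. Off $\mathcal E$, let $\tau=0$. All increments below are set to zero from time $\tau$ on.

**One Step.** Consider a time before $\tau$, drop its subscript, and let $H=U^TDX$. By (11),

$$\|He_a\|\le3b_a\omega\|U_K\|_F,\qquad \|DX\|\le3B\omega .$$

The load bound in (4) gives $\sum\omega^2\|U_K\|_F^2\le\beta p$, so

$$\sum\|H\|_F^2\le9\zeta. \tag{12}$$

In particular $\|H\|\le1/2$. The next iterate has $U^TV'=(I+H)U^TV$, which is invertible, and

$$X'-X=(I-XU^T)DX(I+H)^{-1}.$$

Fix a column $x=Xe_a$. We have $(I-XU^T)V=0$ and $Ax=VY^Tx-Lx$. Since $XU^TLx=\lambda_ax$, it follows that

$$(I-XU^T)(\gamma A-cI)x=-\gamma(L-\lambda_aI)x .$$

Restoring the subscripts, we have for $s<\tau$

$$x_{s+1}=\Psi_sx_s+(I-X_sU^T)\big[(\Omega_s-\mathbb E_s\Omega_s)x_s+v_s\big], \tag{13}$$

where

$$\Psi_s=I-\gamma_s(L-\lambda_aI),\qquad v_s=\Xi_sx_s-D_sX_s(I+H_s)^{-1}H_se_a .$$

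The vector $v_s$ is supported on $K_s$. The deterministic matrix $\Psi_s$ can be written as

$$\Psi_s=\big(1-\gamma_s\|L\|-\gamma_s(\lambda_p-\lambda_a)\big)I+\gamma_s\|L\|\,N, \tag{14}$$

with nonnegative coefficients whose sum is at most one.

**Regularity Persists.** Fix $1\le t\le T$, $w\in\mathcal W_t$ and $a$. For $-1\le s<t$, let $w_s=\Psi_{s+1}\cdots\Psi_{t-1}w$. By (14), $w_s$ is a convex combination of $0$ and the vectors $N^jw$ with $j\le t-1-s$. These vectors belong to $\mathcal W_{s+1}$.

Consequently, $|w_{-1}^Tx_0|\le b_a$ on $\mathcal E$, and $\|X_s^Tw_s\|\le2B$ for $0\le s<\min\{t,\tau\}$. For those $s$, the vector $y_s=w_s-UX_s^Tw_s$ is bounded entrywise by the single deterministic vector

$$z_i=w_i^*+2B\|U_i\| .$$

By (10), $\|z\|\le3B\sqrt p$. The load bound then gives $\sum_s\omega_s^2\|z_{K_s}\|^2\le9\zeta$.

Let $\xi_s=y_s^T\Omega_sx_s$. If $t\le\tau$, unrolling (13) gives

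$$w^Tx_t=w_{-1}^Tx_0+\sum_{s<t}(\xi_s-\mathbb E_s\xi_s)+\sum_{s<t}y_s^Tv_s. \tag{15}$$

By (11), $|\xi_s|\le3b_a\omega_s\|z_{K_s}\|$. Hence $\sum(\xi_s/b_a)^2\le81\zeta$ almost surely. By Lemma 2 i), the first sum in (15) has absolute value at most $27\ell\sqrt\zeta\,b_a\le0.27b_a$, except with probability $2e^{-\ell}$.

For the second sum, use $\|(I+H_s)^{-1}\|\le2$ and $2B\|U_K\|_F\le\|z_K\|$ to get

$$|y_s^Tv_s|\le3b_a|K_s|^{1/2}\|\Xi_s\|\,\|z_{K_s}\|+9b_a\omega_s^2\|z_{K_s}\|^2 .$$

By (4), these terms total at most $90\zeta b_a\le0.01b_a$. So $|w^Tx_t|\le1.28\,b_a$.

There are at most $2n^2T^2$ triples $(t,w,a)$. On $\mathcal E$, outside an event of probability $4n^2T^2e^{-\ell}$, every time $t\le\tau$ is therefore regular. This forces $\tau=\sigma$.

**The Potential.** Let $\Phi_t=-\log|\det(U^TV_t)|\ge0$. Since $\|H_s\|\le1/2$, the power series of the logarithm gives

$$\Phi_s-\Phi_{s+1}=\log\det(I+H_s)\ge\chi_s+\operatorname{tr}(U^T\Xi_sX_s)-\|H_s\|_F^2,$$

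where $\chi_s=\operatorname{tr}(U^T\Omega_sX_s)$. By Lemma 1, $\mathbb E_s\chi_s=\gamma_s\Delta_s-pc_s$.

We have $|\chi_s|\le3B\omega_s\|U_{K_s}\|_F$, so $\sum\chi_s^2\le9\zeta$. By Lemma 2 i), the centered sum of the $\chi_s$ over any interval has absolute value at most $18\ell\sqrt\zeta\le0.18$, except with probability $2e^{-\ell}$.

Next, (11) and (4), applied to the vector of row norms of $U$, give $\sum|\operatorname{tr}(U^T\Xi_sX_s)|\le3B\beta\sqrt p\le3\zeta$. Also $p\sum c_s\le\zeta$. Combining these bounds with (12), for $t_0\le t_1\le\sigma$,

$$\sum_{t_0\le s<t_1}\gamma_s\Delta_s\le\Phi_{t_0}+0.18+13\zeta\le\Phi_{t_0}+1 .$$

It remains to bound $\Phi_{t_0}$. Let $\phi_1,\dots,\phi_p$ be the squared singular values of $U^TV_{t_0}$. By (11), $1/\phi_a\le\|X_{t_0}\|_F^2\le9nB^2$. For $0<\phi\le1$ we have $\log(1/\phi)\le(1-\phi)(1+\log(1/\phi))$. Therefore

$$\Phi_{t_0}=\frac12\sum_a\log\frac1{\phi_a}\le\frac{1+\log(9nB^2)}2\sum_a(1-\phi_a)\le2\ell\operatorname{dist}^2(V_{t_0}).$$

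This proves (5). The total failure probability is at most $3\delta/4+6n^2T^2e^{-\ell}\le\delta$. ∎

## 6 Conclusion

With a Gaussian start, uniform blocks and a warm-up of the step size, the projection-free procedure of [4] solves the trace problem globally. Its leading cost falls linearly with the number of threads. For fixed $p\ge2$, small fixed error and fixed failure probability, uniform pairs need $\tilde\Theta(n^2)$ rotations in the worst case, and weighted pairs need $\tilde\Theta(n)$. All three convergence theorems rest on one mechanism: small entries in the basis $V(U^TV)^{-1}$ keep the sampling noise from erasing the initial overlap.

The analysis has several limits. It does not cover exact line search or non-quadratic regularizers, and we prove no parallel speedup for the weighted procedures. The constants and the powers of $p$ and $1/\delta$ are not optimized. The $1/\varepsilon$ dependence matches subspace iteration and is slower than Lanczos. We leave open whether a monotone procedure of this kind can have a warm-up that is nearly linear in $n$.

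## References

1. Alimisis, F., Vandereycken, B.: Geodesic convexity of the symmetric eigenvalue problem and convergence of steepest descent. Journal of Optimization Theory and Applications (2024)
2. Allen-Zhu, Z., Li, Y.: First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In: FOCS (2017)
3. Chen, Z., Li, Y., Lu, J.: On the global convergence of randomized coordinate gradient descent for non-convex optimization. arXiv:2101.01323 (2021)
4. Collins, M.D., Liu, J., Xu, J., Mukherjee, L., Singh, V.: Spectral clustering with a convex regularizer on millions of images. In: ECCV, LNCS 8691, pp. 282–298 (2014)
5. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., Singh, A.: Gradient descent can take exponential time to escape saddle points. In: NIPS (2017)
6. Edelman, A., Arias, T.A., Smith, S.T.: The geometry of algorithms with orthogonality constraints. SIAM Journal on Matrix Analysis and Applications 20(2), 303–353 (1998)
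7. Gutman, D.H., Ho-Nguyen, N.: Coordinate descent without coordinates: tangent subspace descent on Riemannian manifolds. arXiv:1912.10627 (2019)
8. Han, A., Jawanpuria, P., Mishra, B.: Riemannian coordinate descent algorithms on matrix manifolds. In: ICML (2024)
9. Han, A., Poirion, P.-L., Takeda, A.: Efficient optimization with orthogonality constraint: a randomized Riemannian submanifold method. In: ICML (2025)
10. Hardt, M., Roth, A.: Beyond worst-case analysis in private singular vector computation. In: STOC (2013)
11. Leventhal, D., Lewis, A.S.: Randomized methods for linear constraints: convergence rates and conditioning. Mathematics of Operations Research 35(3), 641–654 (2010)
12. Li, Y., Lu, J., Wang, Z.: Coordinate-wise descent methods for leading eigenvalue problem. arXiv:1806.05647 (2018)
13. Mallmann-Trenn, F., Musco, C., Musco, C.: Eigenvector computation and community detection in asynchronous gossip models. arXiv:1804.08548 (2018)
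14. Shalit, U., Chechik, G.: Coordinate-descent for learning orthogonal matrices through Givens rotations. In: ICML (2014)
15. Shu, K.: The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913 (2026)
16. Wang, J., Wang, W., Garber, D., Srebro, N.: Efficient coordinate-wise leading eigenvector computation. arXiv:1702.07834 (2017)
17. Wang, X., Hu, J., Wai, H.-T.: Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406 (2026)
18. Wen, Z., Yin, W.: A feasible method for optimization with orthogonality constraints. Mathematical Programming 142, 397–434 (2013)
19. Xu, X.: Givens rotations for Stiefel manifold optimization. arXiv:2612.00854 (2026)
20. Yuan, G.: A block coordinate descent method for nonsmooth composite optimization under orthogonality constraints. arXiv:2304.03641 (2023)
21. Zhang, D., Balzano, L.: Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. In: AISTATS (2016)
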